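# Sharp Exact Penalties for Binary Integer Programming and the Optimal Cost of Solving Them

Claude

*Autonomous unpublished manuscript*

**Abstract:** Unconstrained binary integer programming (UBIP) can be moved to the unit box by adding an exact penalty. Li and Zhou proposed a piecewise cubic penalty with threshold $G/3$, where $G$ bounds the partial derivatives of the objective. We sharpen their exact penalty theorem in three ways. First, we find the pointwise infimum of all exact penalties for objectives with gradient bound $G$ and upper curvature bound $L$. The cubic penalty is exact for $\lambda>\min\{4G/7,L/6\}$, and neither constant can be lowered, so the constant $1/3$ needs correction. Second, when the curvature lies in $[\ell,L]$ and $\lambda>L/6$, every binary P-stationary point globally solves a UBIP whose linear coefficients are changed by at most $3\lambda-\ell/2$. This bound tends to $(L-\ell)/2$ at the threshold, and any smaller guarantee costs a deterministic method exponentially many queries. Third, the deterministic first-order complexity of finding such a point in dimension $n$ is $n^{1/\lceil s\rceil+o(1)}$ whenever $s=(6\lambda-L)/(L-\ell)$ is not an integer. A proximal algorithm with staged step sizes attains this rate.

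**Keywords:** UBIP, exact penalty theory, sharp threshold, P-stationary points, backward error, oracle complexity

## 1 Introduction

We study the problem
$$\min_x\ f(x)\quad\text{s.t.}\quad x\in V:=\{0,1\}^n,\tag{UBIP}$$
where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable. It is NP-hard and covers max-cut, MIMO detection and binary signal recovery. Li and Zhou [13] replace it by the penalty model
$$\min_{x\in\mathbb B}\ F(x;\lambda):=f(x)+\lambda p(x),\qquad p(x):=\sum_{i=1}^n g(x_i),\tag{1.1}$$
on $\mathbb B:=[0,1]^n$. Their piecewise cubic function can be written on $[0,1]$ as
$$g(t)=3t(1-t)+\min\{t,1-t\}^3.\tag{1.2}$$

Their main result [13, Theorem 2.2] asserts that the two problems have the same global minimizers when $\lambda\ge G/3$, where $G=\max_{\mathbb B}\|\nabla f\|_\infty$. They also give an algorithm, APPA, with a finite termination guarantee. We determine how small an exact penalty can be, what it guarantees at stationary points, and how much it costs to find one.

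### 1.1 Related work

Earlier exactness results fall into two groups, summarized in Table 1.

The first group uses a gradient bound. Its prototype is the distance penalty [7, Proposition 2.4.3]. Yuan and Ghanem [18] treat convex Lipschitz objectives. Zhou, Li, Zhang and Luo [19] treat sharp-peak penalties, whose subgradients are bounded away from zero. For (1.2), their theorem gives the threshold $4G/3$.

The second group uses concavity. The quadratic penalty goes back to Raghavachari [17]. Kalantari and Rosen [12] studied its threshold, and De Santis and Rinaldi [9] studied other concave penalties. Liu et al. [14, Theorem 1] prove that the quadratic penalty is exact above $L/2$ when $\nabla f$ is $L$-Lipschitz. Beck and Teboulle [4] give global optimality conditions for quadratic objectives. For Ising objectives, Banerjee et al. [2] construct relaxations whose local minimizers are the one-flip local minimizers.

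**Table 1.** Exact penalties for (UBIP).

| Reference | Penalty | Data | Exactness condition |
|---|---|---|---|
| [7] | $\lambda\sum_i\min\{x_i,1-x_i\}$ | $G$ | $\lambda>G$ |
| [14] | $\lambda\sum_i x_i(1-x_i)$ | $L$ | $\lambda>L/2$ |
| [19] | $\lambda p$ | $G$ | $\lambda>4G/3$ |
| [13] | $\lambda p$ | $G$ | $\lambda\ge G/3$ (see Example 2.1) |
| This paper | $\lambda p$ | $G,L$ | $\lambda>\min\{4G/7,L/6\}$, sharp constants |
| This paper | arbitrary $P$ | $G,L$ | $P>H$ off $V$ suffices, $P\ge H$ is necessary |

Finite termination or linear convergence of proximal methods for binary problems is studied in [5, 13, 19]. Exponential oracle lower bounds for integer optimization are surveyed in [3]. We know of no earlier result that determines how the cost of solving the penalty model depends on the dimension and the penalty parameter.

Measuring quality by a perturbation of the data is the idea of backward error. See [16] for combinatorial optimization and [8] for recent query bounds for linear systems. Our measure is also the one in Ekeland's principle [10] for the Hamming metric. Our lower bound uses resisting oracles [15], chain functions in the spirit of [6], and an online version of sparse partitions [1].

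### 1.2 Contribution and organization

*1) A sharp exact penalty theorem.* Theorem 2.2 identifies an explicit function $H$ as the infimum of all exact penalties, including nonseparable and discontinuous ones. It gives the exact threshold of (1.1). It also shows that every binary P-stationary point is globally optimal for a perturbed problem.

*2) An algorithm with sublinear termination.* Let $\delta=(L-\ell)/2$. For each integer $k\ge1$ and fixed $\varepsilon>0$, a staged proximal algorithm reaches backward error $k\delta+\varepsilon$ with $O(kn^{1/k})$ gradient evaluations (Theorem 3.1). The bound does not involve $G$ or the range of $f$.

*3) Matching lower bounds.* Every deterministic method needs $n^{1/k-o(1)}$ queries to guarantee a fixed backward error below $(k+1)\delta$, and exponentially many below $\delta$ (Theorem 4.1). This applies whether or not the method uses a penalty.

Sections 2, 3 and 4 prove these results in order, and Section 5 lists open questions. The paper is theoretical and reports no experiments.

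### 1.3 Preliminaries

Write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. We use the curvature bounds
$$\frac\ell2\|z-x\|^2\le f(z)-f(x)-\langle\nabla f(x),z-x\rangle\le\frac L2\|z-x\|^2,\qquad x,z\in\mathbb B,\tag{1.3}$$
and two classes of continuously differentiable functions.

- $\mathcal F(G,L)$ consists of those with $\|\nabla f\|_\infty\le G$ on $\mathbb B$ that satisfy the upper bound in (1.3). Here $G,L\in(0,\infty]$ are not both infinite, and an infinite constant imposes no condition. The setting of [13, Theorem 2.2] is $L=\infty$.
- $\mathcal C(\ell,L)$ consists of those satisfying both bounds in (1.3), where $0<L<\infty$ and $\ell<L$. The constant $\ell$ may be negative. We put $\delta:=(L-\ell)/2$.

For $x\in V$, define
$$v_i(x):=(2x_i-1)\nabla_if(x),\qquad r_\kappa(x):=\sum_i\big(v_i(x)-\kappa\big)_+ .$$
Let $\Phi_\kappa(x)$ be the point obtained by flipping every coordinate with $v_i(x)>\kappa$. If $f\in\mathcal C(\ell,L)$ and $x,z\in V$ differ exactly on $S$, then (1.3) reads
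$$\sum_{i\in S}\big(v_i(x)-L/2\big)\le f(x)-f(z)\le\sum_{i\in S}\big(v_i(x)-\ell/2\big).\tag{1.4}$$

A *penalty* is any function $P:\mathbb B\to\mathbb R$ that vanishes on $V$. It is *exact* for $f$ if the global minimizers of $f+P$ on $\mathbb B$ are those of (UBIP). It has *slope* $\kappa$ if $P(x)=\sum_i g_0(x_i)$, where $g_0(0)=g_0(1)=0$ and the one-sided derivatives satisfy $g_0'(0)=-g_0'(1)=\kappa$. Thus $\lambda p$ has slope $3\lambda$. Finally,
$$\operatorname{Prox}^{\mathbb B}_{\tau\lambda p}(y):=\operatorname*{argmin}_{z\in\mathbb B}\ \tfrac12\|z-y\|^2+\tau\lambda p(z).$$

## 2 Exact Penalty Theory

**Definition 2.1.** Let $x\in V$.

1) As in [13], $x$ is a *P-stationary point* of (1.1) if $x\in\operatorname{Prox}^{\mathbb B}_{\tau\lambda p}(x-\tau\nabla f(x))$ for some $\tau>0$.

2) It is *$\kappa$-stable* if $v_i(x)\le\kappa$ for all $i$.

3) Its *backward error* $\operatorname{err}(x)$ is the least $\|\xi\|_\infty$ such that $x$ minimizes $f+\langle\xi,\cdot\rangle$ over $V$.

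The backward error vanishes exactly at the solutions of (UBIP), and
$$\operatorname{err}(x)=\max_{z\in V\setminus\{x\}}\frac{(f(x)-f(z))_+}{\|z-x\|_1}.\tag{2.1}$$
Indeed, any admissible $\xi$ satisfies $f(x)-f(z)\le\|\xi\|_\infty\|z-x\|_1$. Conversely, if $\theta$ is the right side of (2.1), then $\xi_i=\theta(1-2x_i)$ is admissible.

**Lemma 2.1.** Let $x\in V$, $\kappa>0$, $\tau=1/(2\kappa)$ and $\mathcal Z=\operatorname{Prox}^{\mathbb B}_{\tau\lambda p}(x-\tau\nabla f(x))$.

1) If $\kappa\le3\lambda$, then $\Phi_\kappa(x)\in\mathcal Z$.

2) If $x\in\mathcal Z$, then $x$ is $\min\{\kappa,3\lambda\}$-stable.

*Proof.* Put $t_i=|z_i-x_i|$. Since $g(t)=g(1-t)$, the proximal objective divided by $\tau$ equals, up to a constant,
$$\sum_i\big[\kappa t_i^2-v_i(x)t_i+\lambda g(t_i)\big].$$
If $\kappa\le3\lambda$, then (1.2) bounds the $i$th term below by $(\kappa-v_i(x))t_i$, with equality at $t_i=0$ and $t_i=1$. This proves 1). If $t_i=0$ minimizes the $i$th term, then comparison with $t_i=1$ gives $v_i(x)\le\kappa$, and comparison with $t_i\downarrow0$ gives $v_i(x)\le3\lambda$. ∎

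**Theorem 2.1.** The following hold for $x\in V$.

1) The point $x$ is P-stationary for (1.1) if and only if it is $3\lambda$-stable.

2) Let $P$ have slope $\kappa$. If $x$ is a local minimizer of $f+P$ on $\mathbb B$, then it is $\kappa$-stable. If it is $\kappa'$-stable for some $\kappa'<\kappa$, then it is a strict local minimizer.

3) If $f\in\mathcal C(\ell,L)$ and $x$ is $\kappa$-stable, then $\operatorname{err}(x)\le(\kappa-\ell/2)_+$.

*Proof.* Part 1) follows from Lemma 2.1, taking $\kappa=3\lambda$ for sufficiency. Part 2) follows from the expansion
$$(f+P)(z)-(f+P)(x)=\sum_i\big(\kappa-v_i(x)\big)|z_i-x_i|+o(\|z-x\|),\qquad z\in\mathbb B.$$
Part 3) follows from (1.4) and (2.1). ∎

By part 1), all $2^n$ binary points are P-stationary once $\lambda\ge G/3$. So P-stationarity alone carries information only below the threshold of [13]. On the other hand, a gradient bound alone does not ensure exactness even at that threshold.

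**Example 2.1.** Let $n=1$ and $f(x)=|x-1/2|^{3/2}$. Then $G=3/(2\sqrt2)$ and $f(0)=f(1)=G/3$. For $\lambda=G/3$,
$$F(1/2;\lambda)=7G/24<G/3,$$
so no binary point minimizes (1.1). The proof in [13] uses the bound $|\nu|\ge3$ for subgradients $\nu$ of $g$ on $[0,1]$, whereas the correct lower bound is $3/4$.

We now use the gradient and curvature bounds together. Define
$$h(t):=\int_0^{\min\{t,1-t\}}\min\{G,\ L(1/2-s)\}\,ds,\qquad H(x):=\sum_i h(x_i).\tag{2.2}$$
For $L<\infty$, the derivative $h'(t)$ is $L(1/2-t)$ clipped to $[-G,G]$, and we extend $h$ to $\mathbb R$ by this rule. Thus $h$ is an inverted Huber function. On $[0,1]$, it equals $G\min\{t,1-t\}$ when $L=\infty$, and $\frac L2t(1-t)$ when $G\ge L/2$.

**Theorem 2.2 (Sharp Exact Penalty Theorem).** Let $P$ be any penalty.

1) For $f\in\mathcal F(G,L)$ and $\mu>1$, every local minimizer of $f+\mu H$ on $\mathbb B$ is binary.

2) If $P>H$ on $\mathbb B\setminus V$, then $P$ is exact for every $f\in\mathcal F(G,L)$.

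3) If $P<H$ at some point, then there is a convex $f\in\mathcal F(G,L)$ for which no binary point minimizes $f+P$.

4) Model (1.1) is exact for all $f\in\mathcal F(G,L)$ when $\lambda>\lambda^*$, and fails for some such $f$ when $\lambda<\lambda^*$, where
$$\lambda^*:=\sup_{0<t\le1/2}\frac{h(t)}{g(t)}\le\min\Big\{\frac{4G}7,\frac L6\Big\}.$$
Equality holds if $L=\infty$ or $G\ge L/2$.

5) If $f\in\mathcal C(\ell,L)$ and $\lambda>L/6$, then (1.1) is exact, and every binary P-stationary point $x$ satisfies $\operatorname{err}(x)\le3\lambda-\ell/2$.

*Proof.* 1) Let $x\in\mathbb B$ have $x_i=t\in(0,1)$. We vary only this coordinate.

Suppose that $L<\infty$ and $|t-1/2|<G/L$. Then $h''=-L$ near $t$. The symmetric second difference of $f+\mu H$ with a small increment $s\ne0$ is at most $(1-\mu)Ls^2<0$. Hence $x$ is not a local minimizer.

In all other cases $G<\infty$, and moving $t$ toward a nearest endpoint decreases $h$ at rate $G$. The directional derivative of $f+\mu H$ is then at most $(1-\mu)G<0$, with the same conclusion.

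2) Let $f^*=\min_Vf$. For $\mu>1$, the continuous function $f+\mu H$ attains its minimum on $\mathbb B$, and by 1) it does so on $V$. Hence $f+\mu H\ge f^*$. Letting $\mu\downarrow1$ gives $f+H\ge f^*$. Therefore $f+P>f^*$ off $V$, while $f+P=f$ on $V$.

3) If $L<\infty$, take $f=-H$. It is convex and lies in $\mathcal F(G,L)$. The function $f+P$ vanishes on $V$ and is negative somewhere. If $L=\infty$, the functions (2.2) with finite parameter $L'$ converge pointwise to $H$ as $L'\to\infty$. Apply the same argument with a sufficiently large $L'$.

4) Both $g$ and $h$ are symmetric about $1/2$. The first assertion therefore follows from 2), and from 3) applied at a point $(t,0,\dots,0)$. For $0<t\le1/2$,
$$h(t)\le\min\{Gt,\tfrac L2t(1-t)\},\qquad g(t)\ge\tfrac74t,\qquad g(t)\ge3t(1-t).$$
These inequalities give the bound on $\lambda^*$. If $L=\infty$, the ratio equals $4G/7$ at $t=1/2$. If $G\ge L/2$, it tends to $L/6$ as $t\downarrow0$.

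5) Combine 4), for $G=\infty$, with Theorem 2.1. ∎

**Remark 2.1.** The two extreme forms of $H$ are the classical penalties of [7] and [14, 17]. Theorem 2.2 joins them and shows that no other design can be smaller at any point. The choice $H$ also has the fewest local minimizers. If $P\ge H$ and $\mu>1$, then every local minimizer of $f+\mu H$ is binary, and is therefore a local minimizer of $f+\mu P$.

The threshold $L/6$ is unaffected by linear terms and can be much smaller than $G$. For example, if $\nabla^2f$ is a symmetric Hadamard matrix, then $L=\sqrt n$ while $G\ge n/2$.

As $\lambda\downarrow L/6$, the bound in 5) tends to $\delta$. Theorem 4.1 shows that no deterministic method with subexponentially many queries can guarantee less.

## 3 Algorithm and Convergence

Let $f\in\mathcal C(\ell,L)$. By Lemma 2.1, the map $\Phi_\kappa$ is a proximal gradient step for (1.1) with step size $1/(2\kappa)$ whenever $0<\kappa\le3\lambda$. This is the basic update of APPA. We change the starting point, the step sizes and the rule for switching between them.

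> **Algorithm 1: Staged proximal algorithm (SPA).**
>
> **Input:** an integer $k\ge1$ and $\varepsilon>0$. Set $M=\big(\delta n/(4\varepsilon)\big)^{1/k}$.
>
> Let $x$ minimize $\langle\nabla f(\tfrac12\mathbf 1),\cdot\rangle$ over $V$.
>
> **For** $j=1,\dots,k$: set $\kappa_j=L/2+(j-1)\delta$, and repeat $x\leftarrow\Phi_{\kappa_j}(x)$ while $r_{\kappa_j}(x)>\varepsilon M^{k-j}$.
>
> **Output:** $x$.

The initial point is read off from the signs of one gradient. For convex $f$, with $\ell=0$, the step sizes are $1/L,1/(2L),\dots,1/(kL)$.

### 3.1 Convergence analysis

The key fact is that the residual at one level bounds the sum of all subsequent residuals at the next level.

**Lemma 3.1.** Let $\kappa\ge L/2$, $x^0\in V$ and $x^{t+1}=\Phi_\kappa(x^t)$. For every $T\ge1$,
$$\sum_{t<T}r_\kappa(x^t)\le f(x^0)-f(x^T)-(\kappa-L/2)\|x^T-x^0\|_1\le r_{\kappa-\delta}(x^0).$$

*Proof.* The left inequality in (1.4) gives
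$$f(x^t)-f(x^{t+1})\ge r_\kappa(x^t)+(\kappa-L/2)\|x^{t+1}-x^t\|_1 .$$
Summing and using the triangle inequality proves the first claim. Let $S$ be the set on which $x^0$ and $x^T$ differ. By the right inequality in (1.4), the middle expression is at most
$$\sum_{i\in S}\big(v_i(x^0)-\kappa+\delta\big)\le r_{\kappa-\delta}(x^0).\qquad∎$$

**Theorem 3.1.** For $f\in\mathcal C(\ell,L)$, SPA stops after at most
$$2+k\Big(\frac{\delta n}{4\varepsilon}\Big)^{1/k}$$
gradient evaluations. Its output is $(\kappa_k+\varepsilon)$-stable and has backward error at most $k\delta+\varepsilon$. If $3\lambda>\kappa_k+\varepsilon$, the output is a P-stationary point and a strict local minimizer of (1.1).

*Proof.* Let $x^0$ be the initial point. Apply (1.3) at $\frac12\mathbf1$, which has squared distance $n/4$ from every binary point. The choice of $x^0$ gives
$$f(x^0)-f(z)\le(L-\ell)n/8=\varepsilon M^k\qquad\text{for all }z\in V.$$
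By Lemma 3.1, the residuals of the updates in stage 1 sum to at most $\varepsilon M^k$.

Stage $j\ge2$ starts with $r_{\kappa_j-\delta}(x)\le\varepsilon M^{k-j+1}$. By Lemma 3.1, the residuals of its updates sum to at most this number.

Every update in stage $j$ has residual greater than $\varepsilon M^{k-j}$. Hence each stage makes at most $M$ updates, each needing one new gradient. At termination $r_{\kappa_k}(x)\le\varepsilon$, which gives stability. The other claims follow from Theorem 2.1, since $\kappa_k-\ell/2=k\delta$. ∎

**Remark 3.1.** The proof uses (1.3) only for $x\in V\cup\{\frac12\mathbf1\}$ and $z\in V$. These are finitely many pairs, so the bounds on cost, stability and backward error apply to every continuously differentiable $f$, with suitable $\ell$ and $L$. For fixed $\varepsilon/\delta$, two stages cost $O(\sqrt n)$ gradients, and $\lceil\ln n\rceil$ stages cost $O(\log n)$.

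## 4 Lower Complexity Bounds

A deterministic algorithm knows $n,\ell,L$. It adaptively queries $f$ and $\nabla f$ at points of $\mathbb B$ and returns a point of $V$. Let $\mathrm{Comp}(n,\theta)$ be the least worst-case number of queries that guarantees backward error at most $\theta$ on $\mathcal C(\ell,L)$.

**Theorem 4.1.** Fix $\ell$, $L$ and $\theta$, and let $n\to\infty$.

1) If $0\le\theta<\delta$, then $\mathrm{Comp}(n,\theta)=\exp(\Theta(n))$.

2) If $k\delta<\theta<(k+1)\delta$ for an integer $k\ge1$, then $\mathrm{Comp}(n,\theta)=n^{1/k+o(1)}$.

**Corollary 4.1.** Fix $\kappa>L/2$ such that $s=(2\kappa-L)/(L-\ell)$ is not an integer. On $\mathcal C(\ell,L)$, each of the following tasks has deterministic complexity $n^{1/\lceil s\rceil+o(1)}$:

- finding a binary P-stationary point of (1.1) with $\lambda=\kappa/3$;
- finding a binary local minimizer of $f+P$, for any given penalty $P$ of slope $\kappa$.

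*Proof of the corollary.* Put $k=\lceil s\rceil$. For the upper bound, use Theorems 3.1 and 2.1 with $\varepsilon=(s-k+1)\delta/2$. By Theorem 2.1, a solution of either task has backward error at most $(s+1)\delta\in(k\delta,(k+1)\delta)$. Theorem 4.1 gives the lower bound. ∎

The upper bounds in Theorem 4.1 follow from enumeration and Theorem 3.1. For the lower bounds, we build a nearly convex function $\phi$ with curvature at most about $1$, and subtract a multiple of it from a quadratic.

The function has $k+1$ levels. Each of the first $k$ consists of chains of blocks of coordinates. Flipping the early blocks of a chain makes $\phi$ grow at rate about $1/2$ on each coordinate of the next block. The blocks of each level lie inside much larger blocks of the preceding level. As a result the rates add, while the Hessians act on nearly orthogonal subspaces. The last level is planted after the algorithm has stopped.

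### 4.1 Auxiliary lemmas

Fix an integer $w\ge10$ and put $\gamma=1/w$. Throughout, $T\ge2$ is an integer. Fix two $C^2$ functions on $\mathbb R$:

- $\beta$ takes values in $[0,1]$, equals $1$ on $(-\infty,1/4]$ and vanishes on $[1/2,\infty)$;
- $\zeta$ vanishes on $(-\infty,\gamma]$, satisfies $0\le\zeta''\le1$, and has $\zeta''=1$ on $[2\gamma,\infty)$.

Then $0\le\zeta,\zeta'\le1$ on $[0,1]$, $\zeta'(a)\ge a-2\gamma$, and $\zeta(1)\ge1/2-2\gamma$.

For $y\in V$ and a nonempty $S\subseteq[n]$, define
$$u_{S,y}(x):=\frac1{|S|}\sum_{i\in S}(1-2y_i)(x_i-y_i),\qquad e_{S,y}:=\sqrt{|S|}\,\nabla u_{S,y}.$$
The vector $e_{S,y}$ has unit length, so the affine function $u_{S,y}$ is $|S|^{-1/2}$-Lipschitz. On $\mathbb B$, it is the average of $|x_i-y_i|$ over $S$ and lies in $[0,1]$.

**Lemma 4.1 (choosing a block).** Let $y\in V$ and $A\subseteq[n]$, and let $N$ be an integer with $2\gamma^{-2}\ln(2T)<N\le|A|$. Given at most $2T$ points of $\mathbb B$ within distance $\frac\gamma2\sqrt{|A|}$ of $y$, there is $S\subseteq A$ of size $N$ with $u_{S,y}<\gamma$ at all of them.

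*Proof.* At each given point, $u_{A,y}\le\gamma/2$. Hoeffding's inequality [11, Theorems 1 and 4] states that the mean of $N$ draws without replacement from a population in $[0,1]$ exceeds the population mean by at least $a>0$ with probability at most $\exp(-2Na^2)$. A uniformly random $S$ thus fails at each point with probability at most $\exp(-N\gamma^2/2)<1/(2T)$. A union bound finishes the proof. ∎

**Lemma 4.2 (planting a better point).** There is $C=C(\gamma)$ with the following property. Let $x^1,\dots,x^T\in\mathbb B$ with $y:=x^T\in V$, and let $A\subseteq[n]$ have $|A|\ge C\ln(2T)$. There are $S\subseteq A$ with $1\le|S|\le C\ln(2T)$ and a $C^2$ function $\varphi$ such that:

1) $\varphi$ vanishes near every $x^t$;

2) $\varphi(z)\ge(1/2-2\gamma)|S|$, where $z$ is obtained from $y$ by flipping $S$;

3) $-\gamma I\preceq\nabla^2\varphi\preceq e_{S,y}e_{S,y}^\top+\gamma I$ on $\mathbb B$.

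*Proof.* Put $N=\lceil3\gamma^{-2}\ln(2T)\rceil$ and $R^2=C_1N$, where $C_1\ge4$ is fixed below. If $C$ is large in terms of $\gamma$ and $C_1$, Lemma 4.1 gives $S\subseteq A$ of size $N$ with $u_{S,y}(x^t)<\gamma$ whenever $\|x^t-y\|\le R$. Set
$$\chi(x)=\beta(\|x-y\|^2/R^2),\qquad\varphi=N\chi\,\zeta(u_{S,y}).$$
Near each $x^t$, one of the two factors vanishes. Also $\chi(z)=u_{S,y}(z)=1$. This proves 1) and 2).

On $\mathbb B$, the Hessian of $\varphi$ is $\chi\,\zeta''(u_{S,y})\,e_{S,y}e_{S,y}^\top$ plus a matrix of norm at most
$$2\sqrt N\|\nabla\chi\|+N\|\nabla^2\chi\|=O(C_1^{-1/2}).$$
Choose $C_1$ so that this is at most $\gamma$. ∎

For the next two lemmas, put
$$\nu:=\big\lceil\sqrt{\log_2T}\,\big\rceil,\qquad Q:=2\cdot5^{\nu}=\exp\big(O(\sqrt{\ln T})\big).$$

**Lemma 4.3 (online clustering).** Let $R>0$, and let $y^1,\dots,y^T\in\mathbb R^n$ arrive one at a time. Each $t$ can be assigned on arrival a *leader* $c(t)\le t$ such that $\|y^t-y^{c(t)}\|\le QR$ and, for every $x\in\mathbb R^n$,
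$$\big|\{c(t):\|y^t-x\|\le R\}\big|\le Q.$$

*Proof.* Put $D=2^\nu$ and $\rho_i=2\cdot5^iR$. Each leader has a rank, and distances between indices mean distances between their points. When $y^t$ arrives, take the least $i\ge0$ such that fewer than $D$ existing leaders of rank $i$ lie within $2\rho_i$ of it. If one of them lies within $\rho_i$, choose it as $c(t)$. Otherwise make $t$ a leader of rank $i$, with $c(t)=t$. Distinct leaders of rank $i$ are then more than $\rho_i$ apart.

We claim that each leader of rank $i$ has at least $D^i$ indices within distance $\rho_i/2$. This is clear for $i=0$. For $i\ge1$, it has $D$ leaders of rank $i-1$ within $2\rho_{i-1}$. Their closed balls of radius $\rho_{i-1}/2$ are disjoint and lie in its ball of radius $\frac52\rho_{i-1}=\rho_i/2$. The claim follows by induction. Since $D^\nu\ge T$, all ranks are at most $\nu$, and so $\|y^t-y^{c(t)}\|\le\rho_\nu=QR$.

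Fix $x$ and a rank $i$. Consider the indices within $R$ of $x$ whose leader has rank $i$, and let $t$ be the last one. The leaders of the earlier ones lie within $\rho_i+2R\le2\rho_i$ of $y^t$, so there are fewer than $D$ of them. Including $c(t)$ gives at most $D$ leaders of rank $i$. The total is at most $(\nu+1)D\le Q$. ∎

**Lemma 4.4 (online cutoffs).** Let $R>0$, let $x^1,\dots,x^T\in\mathbb B$ arrive one at a time, and let $y^t$ be a nearest binary point to $x^t$. Cluster the $y^t$ by Lemma 4.3. There are $C^2$ functions $\chi_c:\mathbb R^n\to[0,1]$, one for each leader $c$, with the following properties. Call $c$ *active at* $x$ if $\chi_c$ vanishes on no neighborhood of $x$.

1) Near $x^t$ and $y^t$, the functions $\chi_c$ are determined at time $t$, and those with $c>t$ vanish.

2) At most $Q$ leaders are active at any point $x$, and each of them satisfies $\|x-y^c\|\le2QR$.

3) For every $t$, some leader has $\chi_c(y^t)=1$.

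4) On $\mathbb B$, with absolute implied constants,
$$\|\nabla\chi_c\|=O(Q^2/R),\qquad\|\nabla\chi_c\|_\infty=O(Q^2/R^2),\qquad\|\nabla^2\chi_c\|=O(Q^4/R^2).$$

*Proof.* Put $q=\nu^2+3\le Q$ and define
$$\omega_t(x)=\Big(1-\frac{\|x-y^t\|^2}{R^2}\Big)_+^q,\qquad\tilde\omega_t(x)=\Big(1-\frac{4\|x-x^t\|^2}{R^2}\Big)_+^q,\qquad W_t=\sum_{s\le t}(\omega_s+\tilde\omega_s),$$
with $W_0=0$. Then set
$$\pi_t=\omega_t\,\beta(W_{t-1}),\qquad\Pi_c=\sum_{t:\,c(t)=c}\pi_t,\qquad\chi_c=1-\beta(4Q\Pi_c).$$

1) Near $x^t$ and $y^t$ we have $W_t>1/2$. Hence $\pi_s$ vanishes there for all $s>t$.

2) If $c$ is active at $x$, then $\|x-y^t\|\le R$ for some $t$ with $c(t)=c$. Apply Lemma 4.3.

3) Let $z=y^t$. Since $z$ is binary, $\|x^s-y^s\|\le\|x^s-z\|$ for every $s$. Hence $\|z-y^s\|\le2\|z-x^s\|$, and $\tilde\omega_s(z)\le\omega_s(z)$.

Let $s$ be the first index with $W_s(z)\ge1/4$. Then $\pi_r(z)=\omega_r(z)$ for $r\le s$, so
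$$\sum_c\Pi_c(z)\ge W_s(z)/2\ge1/8.$$
By Lemma 4.3, at most $Q$ terms of this sum are nonzero. One is therefore at least $1/(8Q)$, and its leader has $\chi_c(z)=1$.

4) Fix $x\in\mathbb B$. Let $s$ be the first index with $W_s(x)>1/2$, or $s=T$ if there is none. Then $W_s(x)\le5/2$, and $\pi_r$ vanishes near $x$ for $r>s$.

At $x$, each of the at most $2T$ summands of $W_s$ has the form $\sigma^q$ with $\sigma\in[0,1]$. We have $\sigma^{q-2}\le4\sigma^q+2^{2-q}$ and $2^{q-2}\ge2T$. Hence the numbers $\sigma^{q-2}$ sum to at most $11$.

By direct differentiation, the gradient norm, gradient sup-norm and Hessian norm of a summand are at most $\sigma^{q-2}$ times
$$O(q/R),\qquad O(q/R^2),\qquad O(q^2/R^2),$$
respectively. The sums of these norms over all summands thus obey the three displayed bounds. Since $\sum_{r\le s}\omega_r(x)\le5/2$, the product rule gives the same bounds for $\Pi_c$. The chain rule and $q\le Q$ complete the proof. ∎

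### 4.2 Construction of the hard instance

Fix $k\ge1$. In this subsection and the next, $T$ is large, and asymptotic estimates hold as $T\to\infty$ with $k$ and $w$ fixed. They are uniform in $n$ and in the queries. Put
$$b=\big\lceil\exp\big((\ln T)^{2/3}\big)\big\rceil,\qquad N_j=b\,(b^2T)^{k-j},\qquad R_j^2=bTN_j,\qquad K=2QwT.$$
Every fixed power of $Q$ is $o(b)$, and $\ln T=o(b)$. Moreover,
$$N_0=T^{k+o(1)},\qquad N_{j-1}=bR_j^2,\qquad KN_j/R_j^2=2Qw/b.\tag{4.1}$$

Assume $n\ge N_0$. Consider an algorithm that makes fewer than $T$ queries. By repeating queries, we may assume that it makes exactly $T-1$. Denote them by $x^1,\dots,x^{T-1}$, and treat the output $x^T\in V$ as a last query.

Each level $j\in[k]$ runs its own copy of Lemma 4.4 with radius $R_j$. It also defines a *pool* $A_j^t\subseteq[n]$ at each time $t$, with $|A_j^t|\ge\gamma N_j$. We set $A_0^t=[n]$.

Each leader $c$ of level $j$ owns a growing list of *blocks* $S_1,S_2,\ldots\subseteq A_{j-1}^c$, each of size $N_j$. All blocks of the same level are pairwise disjoint. When the level and leader are understood, we write $u_m=u_{S_m,y^c}$ and $e_m=e_{S_m,y^c}$.

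On receiving $x^t$, perform the following two steps for $j=1,\dots,k$ in order.

**Step 1.** For each leader $c$ active at $x^t$ or $y^t$, append $w$ new blocks to its list. Choose each so that $u_m<\gamma$ at all those points $x^s,y^s$ with $s\le t$ at which $c$ is active.

This is possible for the following reason. By Lemma 4.4(2), the level never has more than $K$ blocks. The unused part of $A_{j-1}^c$ therefore has size at least
$$\gamma N_{j-1}-KN_j\ge\gamma bR_j^2/2.$$
The points in question lie within $2QR_j$ of $y^c$, and $N_j\ge b$. So Lemma 4.1 applies for large $T$.

**Step 2.** Select a leader $c$ with $\chi_c(y^t)=1$. Let $S_m$ be the first block in its list with $u_m(y^t)\le1-\gamma$, and put
$$A_j^t:=\{i\in S_m:\ y_i^t=y_i^c\}.$$

All $w$ blocks just appended to this list satisfy the inequality. Hence $S_m$ exists and is followed by at least $w-1$ blocks. Also $|A_j^t|=(1-u_m(y^t))N_j\ge\gamma N_j$, as required.

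After time $T$, define for each leader of level $j$
$$a_m=\frac1w\sum_{r=0}^{w-1}u_{m-r},\qquad\psi_c=N_j\sum_{m\ge1}\zeta(a_m),$$
where $m$ runs over its final list, and $u_m\equiv1$ and $e_m=0$ for $m\le0$. Finally, put $\phi_j=\sum_c\chi_c\psi_c$, summing over the leaders of level $j$.

**Lemma 4.5.** The following hold for each $j\in[k]$.

1) Near $x^t$, the function $\phi_j$ is determined at time $t$.

2) On $\mathbb B$,
$$-o(1)I\preceq\nabla^2\phi_j\preceq\Lambda_j+o(1)I,$$
where $\Lambda_j$ is the orthogonal projector onto the span of all vectors $e_m$ of level $j$.

3) With $y=x^T$, every $i\in A_k^T$ satisfies $(1-2y_i)\nabla_i\phi_j(y)\ge1/2-4\gamma$.

*Proof.* 1) A leader that is inactive at $x^t$ contributes zero near $x^t$. Suppose that $c$ is active there. Every block appended to its list at time $t$ or later has $u_m(x^t)<\gamma$, and $w$ blocks are appended at time $t$.

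If $S_m$ is appended after time $t$, then $a_m$ averages only such blocks. Hence $a_m(x^t)<\gamma$, and $\zeta(a_m)$ vanishes near $x^t$. The remaining terms and the cutoffs near $x^t$ are known at time $t$.

2) For $i\in S_m$,
$$(1-2y_i^c)\nabla_i\psi_c=\frac1w\sum_{r=0}^{w-1}\zeta'(a_{m+r}),\tag{4.2}$$
where terms beyond the end of the list are omitted. The function $\psi_c$ depends on no coordinate outside its blocks. Thus, on $\mathbb B$,
$$\psi_c\ge0,\qquad\sum_c\psi_c\le KN_j,\qquad\|\nabla\psi_c\|\le\sqrt{KN_j}.\tag{4.3}$$
By the product rule, Lemma 4.4 and (4.1),
$$\Big\|\nabla^2\phi_j-\sum_c\chi_c\nabla^2\psi_c\Big\|=O\Big(\frac{Q^3\sqrt{KN_j}}{R_j}+\frac{Q^4KN_j}{R_j^2}\Big)=o(1).$$
For any $d\in\mathbb R^n$, the bounds $0\le\zeta''\le1$ and Jensen's inequality give
$$0\le d^\top\nabla^2\psi_c\,d\le\sum_m\Big(\frac1w\sum_{r=0}^{w-1}\langle e_{m-r},d\rangle\Big)^2\le\sum_m\langle e_m,d\rangle^2.$$
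The vectors $e_m$ of level $j$ have disjoint supports, so they are orthonormal. Multiplying by $\chi_c\in[0,1]$ and summing over $c$ proves 2).

3) Fix $i\in A_k^T$. Put $t_k=T$, and let $t_{j-1}$ be the leader selected in Step 2 of level $j$ at time $t_j$. The definition of the pools gives, by downward induction,
$$i\in A_j^{t_j},\qquad y_i^{t_j}=y_i\qquad(0\le j\le k).$$
Lemma 4.4(2) gives $\|y^{t_j}-y^{t_{j-1}}\|\le2QR_j$. By (4.1), for $j\ge1$,
$$\|y-y^{t_j}\|\le2Q\sum_{j<j'\le k}R_{j'}\le2kQ\sqrt{N_j/b}.$$
It follows that each $u_m$ and each $\chi_c$ of level $j$ changes by $o(1)$ between $y^{t_j}$ and $y$.

Let $c=t_{j-1}$, and let $S_m\ni i$ be the block selected at time $t_j$. Then $\chi_c(y)\ge1-o(1)$. The choice of $m$ gives $u_{m'}(y)\ge1-2\gamma$ for all $m'<m$, and the other $u_{m'}(y)$ are nonnegative. Hence
$$a_{m+r}(y)\ge(1-2\gamma)\frac{w-1-r}{w},\qquad0\le r<w.$$
All $w$ terms in (4.2) are present, and $y_i^c=y_i$. Therefore
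$$(1-2y_i)\nabla_i\psi_c(y)\ge\frac{(1-2\gamma)(1-\gamma)}2-2\gamma\ge\frac12-\frac72\gamma.$$
No other function $\psi_{c'}$ of this level depends on coordinate $i$. By (4.3) and Lemma 4.4(4), the derivatives of the cutoffs contribute $O(Q^2KN_j/R_j^2)=o(1)$ to $\nabla_i\phi_j(y)$. This proves 3) for large $T$. ∎

### 4.3 Proof of Theorem 4.1

Let $k\ge0$ and $\theta<(k+1)\delta$. Choose $w\ge10$ so large that
$$(k+1)\delta\,\frac{1-8\gamma}{1+4\gamma}>\theta.$$
Put $\alpha=2\delta/(1+4\gamma)$ and
$$f_0(x)=\tfrac12(L-2\gamma\alpha)\big\|x-\tfrac12\mathbf1\big\|^2.$$

If $k\ge1$, assume $n\ge N_0$ and run the construction of Section 4.2. If $k=0$, assume $n\ge C\ln(2T)$, use no levels, and put $A_0^T=[n]$. In both cases, answer the queries according to $f_0-\alpha\sum_{j=1}^k\phi_j$. Lemma 4.5(1) shows that each answer is available when it is needed.

Let $y=x^T$ be the output. For large $T$, the set $A_k^T$ has at least $C\ln(2T)$ elements. Apply Lemma 4.2 to it, obtaining $S$, $z$ and $\varphi$. Set
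$$\phi=\varphi+\sum_{j=1}^k\phi_j,\qquad f=f_0-\alpha\phi.$$
Since $\varphi$ vanishes near every query, all answers agree with $f$. The algorithm therefore returns $y$ on this objective.

*The objective belongs to $\mathcal C(\ell,L)$.* Put $\Lambda_{k+1}=e_{S,y}e_{S,y}^\top$, and let $1\le j<j'\le k+1$. A unit vector in the range of $\Lambda_j$ has entries of absolute value at most $N_j^{-1/2}$. A unit vector in the range of $\Lambda_{j'}$ has at most $KN_{j'}$ nonzero entries if $j'\le k$, and at most $C\ln(2T)$ if $j'=k+1$. Both counts are $o(N_j)$.

By Cauchy–Schwarz, the inner product of two such vectors has absolute value at most some $\eta=o(1)$. For any $d$, put $\Sigma=\sum_{j=1}^{k+1}\|\Lambda_jd\|^2$. Then
$$\Sigma=\Big\langle d,\sum_j\Lambda_jd\Big\rangle\le\|d\|\,\Big\|\sum_j\Lambda_jd\Big\|\le\|d\|\sqrt{(1+k\eta)\Sigma}.$$
Hence $\sum_j\Lambda_j\preceq(1+k\eta)I$. Lemmas 4.2 and 4.5 now give, for large $T$,
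$$-2\gamma I\preceq\nabla^2\phi\preceq(1+2\gamma)I\quad\text{on }\mathbb B.$$
By the definitions of $\alpha$ and $f_0$, this implies $\ell I\preceq\nabla^2f\preceq LI$ on $\mathbb B$.

*The output has backward error greater than $\theta$.* Since $S\subseteq A_k^T$, Taylor's formula and Lemma 4.5(2) and (3) give
$$\phi_j(z)-\phi_j(y)\ge\big(1/2-4\gamma-o(1)\big)|S|,\qquad j\in[k].$$
Adding $\varphi(z)-\varphi(y)\ge(1/2-2\gamma)|S|$ yields, for large $T$,
$$\phi(z)-\phi(y)\ge(k+1)(1/2-4\gamma)|S|.$$
The function $f_0$ is constant on $V$. By (2.1),
$$\operatorname{err}(y)\ge\frac{f(y)-f(z)}{|S|}\ge(k+1)\delta\,\frac{1-8\gamma}{1+4\gamma}>\theta.$$

For $k=0$, we may take $T=\lfloor\frac12\exp(n/C)\rfloor$, which proves part 1). For $k\ge1$ and any fixed $\varepsilon\in(0,1/k)$, the choice $T=\lfloor n^{1/k-\varepsilon}\rfloor$ satisfies $N_0\le n$ for large $n$, by (4.1). This proves part 2). ∎

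## 5 Conclusion

The function $H$ is the infimum of all exact penalties on $\mathcal F(G,L)$, and it determines the threshold of the piecewise cubic model. On $\mathcal C(\ell,L)$, the backward error guaranteed at that threshold marks the boundary between polynomial and exponential deterministic query complexity. Each further increase of $(L-\ell)/6$ in $\lambda$ lowers the exponent of the cost from $1/k$ to $1/(k+1)$, and SPA attains these exponents.

Three questions remain open here: the complexity at the breakpoints $\theta=k\delta$, whether randomization can lower the exponents, and whether quadratic objectives admit faster methods.
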